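# A Sharp Worst-Case Regularization Threshold for Frozen-Fisher Steering

Claude

*Autonomous unpublished manuscript*

## Abstract

Minimally Invasive Steering Vector Optimization (MISVO) maximizes reward minus $\lambda$ times a quadratic penalty built from the Fisher information of a reference language model. Near zero steering, this penalty agrees with the sequence-level Kullback–Leibler (KL) divergence to leading order. We determine how large $\lambda$ must be for the objective to have a stationary point near the reference, in the worst case over backbones and rewards in $[0,1]$. For every fixed output head of affine dimension $d$, with unrestricted hidden states and exact Fisher matrices, the critical weight at horizon $T$ is $(\Lambda+o(1))T$, where $\Lambda\ge d$ is a condition number of the head. Above this weight, every instance has a stationary point with small KL. Below it, there are instances in which *every* stationary point has total variation arbitrarily close to one, while its penalty and its reward are arbitrarily close to zero. For a binary head with logits bounded by $H$, where $48\log T\le H\le T$, the required weight is $\sqrt{TH}$ up to a logarithmic factor. In contrast, two on-policy Fisher surrogates with the same first-order behavior have equilibria whose KL is bounded at weights independent of the horizon.

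## 1 Introduction

Pre-logit steering adapts a frozen language model by adding a vector to its final hidden state at each generation position. Entesari, Zhang, Khashabi and Fazlyab [1] regularize these vectors with the Fisher information of the token distribution, averaged once over reference prefixes and then frozen. They prove that the gradient of this penalty approximates the gradient of the sequence-level KL to first order, as do two on-policy variants. They also point out that their guarantee is local and says nothing about the accumulation of error during optimization.

We ask whether that guarantee can be extended to the policy that optimization produces. For the KL penalty itself the answer is immediate. With rewards in $[0,1]$, any policy that does at least as well as the reference on the regularized objective has $\lambda\,\mathrm{KL}\le\sqrt{\mathrm{KL}/2}$ by Pinsker's inequality. Hence $\mathrm{KL}\le1/(2\lambda^2)$ at every horizon. One might expect the frozen penalty to behave similarly once $\lambda$ is a large constant.

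It does not, because of a feedback across positions. The reward gradient weights each prefix by its steered probability, while the penalty weights it by its reference probability. Steering that promotes a prefix therefore makes later steering on that prefix too cheap, and the later steering promotes it further. We compute the worst-case rate of this feedback. Our contributions are:

- **A sharp threshold for every head.** Over arbitrary backbones and rewards in $[0,1]$, the critical weight is asymptotic to $\Lambda T$, with $\Lambda\ge d$ (Theorem 1). To first order it is therefore at least the number $dT$ of steering parameters. The lower bound covers all stationary points, so it applies to any optimizer that converges to one.

- **Bounded logits and sampled updates.** For a binary head with logits in $[-H,H]$ and $48\log T\le H\le T$, we locate the required weight between constant multiples of $\sqrt{TH}/\log T$ and $\sqrt{TH}$ (Theorem 2). For $H=48\log T$, the sampled algorithm exhibits the failure with polynomially many rollouts and iterations (Corollary 1).

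- **A separation of the three surrogates.** With rewards in $[0,1]$, the fully on-policy surrogate has bounded KL at every equilibrium for every $\lambda>0$. The intermediate surrogate has an equilibrium with bounded KL once $\lambda\ge e\Lambda$. Neither bound depends on $T$ (Theorem 3).

## 2 Problem Setup

Fix a head $(W,b)$ with rows $w_1,\dots,w_V\in\mathbb R^d$, $d\ge1$. We assume that the rows affinely span $\mathbb R^d$. This loses no generality, since directions that shift all logits equally can be discarded. Write
$$p[h]=\operatorname{softmax}(Wh+b),\qquad \|v\|_W=\max_{i,j}\langle w_i-w_j,v\rangle .$$
For a token distribution $p$ and $r\in\mathbb R^V$, define
$$p^v(i)\propto p(i)e^{\langle w_i,v\rangle},\qquad F(p)=\operatorname{Cov}_{i\sim p}(w_i),\qquad g(p,r)=\operatorname{Cov}_{i\sim p}(w_i,r_i).$$

**Instances.** An *instance* consists of a hidden state $h(z)\in\mathbb R^d$ for each prefix $z$ of length less than $T$, and a reward $R:[V]^T\to[0,1]$. Let $p_z=p[h(z)]$. Under steering vectors $u=(u_1,\dots,u_T)$, the token at position $t$ after prefix $z$ has law $p_z^{u_t}$. This defines a policy $\pi_u$, with reference policy $\pi_0$. We write $\rho(u)=\mathbb E_{\pi_u}R$, $\mathrm{KL}(u)=\mathrm{KL}(\pi_u\|\pi_0)$, and $\mathrm{TV}(u)$ for the total variation distance between $\pi_u$ and $\pi_0$.

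**Fisher surrogates.** With $z$ ranging over prefixes of length $t-1$, the three matrices of [1] are
$$\bar F_t=\sum_z\pi_0(z)F(p_z),\qquad \bar F_t^u=\sum_z\pi_u(z)F(p_z),\qquad \tilde F_t^u=\sum_z\pi_u(z)F(p_z^{u_t}).$$
All three are positive definite. MISVO uses the first and maximizes
$$J(u)=\rho(u)-\lambda\,\mathcal E(u),\qquad \mathcal E(u)=\tfrac12\sum_t u_t^\top\bar F_tu_t .$$
The penalty is coercive, so $J$ always has a stationary point.

**Collapse.** We say that $(\lambda,T)$ *collapses* if, for every $\varepsilon>0$, there is an instance in which every stationary point of $J$ satisfies
$$\mathrm{TV}(u)\ge1-\varepsilon,\qquad \mathcal E(u)\le\varepsilon,\qquad \rho(u)\le\varepsilon .$$
The first condition forces $\mathrm{KL}(u)\ge\log\frac1{2\varepsilon}$, by the inequality $\mathrm{TV}^2\le1-e^{-\mathrm{KL}}$. Scaling the reward down shows that collapse at $\lambda$ implies collapse at all smaller weights. The *critical weight* $\lambda_c(T)$ is the supremum of the weights that collapse, or zero if there are none.

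**Remark 1 (Why stationary points).** Global maximizers can be far from the reference at any weight. Take $T=1$, two tokens, and a rewarded token with logit $-S$. Raising that logit by $2S$ earns reward $1-o(1)$ at cost $O(\lambda S^2e^{-S})$ as $S\to\infty$. A local method started at zero may avoid this solution by stopping at a nearby stationary point. Collapse means that it has no such point to stop at.

## 3 The Critical Regularization Weight

### 3.1 A condition number of the head

Let $\mathcal P$ be the closure of $\{p[h]:h\in\mathbb R^d\}$. A *design* is a finite family $(\alpha_k,p_k,r_k)$ with $\alpha_k>0$, $p_k\in\mathcal P$ and $r_k\in[0,1]^V$, such that $F_\alpha=\sum_k\alpha_kF(p_k)$ is positive definite. It describes a mixture of prefixes that share one steering vector. Define
$$G(v)=F_\alpha^{-1}\sum_k\alpha_k\,g(p_k^v,r_k),\qquad \Lambda=\sup_{\text{designs}}\|G(0)\|_W .$$
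Thus $\Lambda$ is the largest change in log-odds that a unit natural-gradient step can produce at one position.

**Proposition 1.** *For every head, $d\le\Lambda<\infty$. If $V=d+1$, then $\Lambda=d$.*

The proof is in Appendix B.2.

### 3.2 The threshold

**Theorem 1 (Critical weight).** *Fix any head.*

*(a) If $\lambda\ge\Lambda(T+\log T+2)$, every instance has a stationary point with*
$$\mathrm{KL}(u)\le\frac{1}{8\,\big(\lambda-\Lambda(T+\log T+1)\big)^2}.$$

*(b) If $0<\gamma<\Lambda$, then $(\gamma T,T)$ collapses for all sufficiently large $T$.*

*(c) If $\lambda\ge1$ and $T\ge\lambda/d+6\log(5\lambda)+5$, then $(\lambda,T)$ collapses.*

*Consequently $\lambda_c(T)/T\to\Lambda$. If $V=d+1$, then $\lambda_c(T)=dT+O(d\log(2dT))$ with an absolute constant.*

Part (a) is proved in Appendix B.3, and parts (b) and (c) in Appendix B.4. At $\lambda=\gamma T$ the theorem gives a dichotomy. For $\gamma>\Lambda$, some stationary point always has $\mathrm{KL}=O(T^{-2})$. For $\gamma<\Lambda$ and large $T$, no finite bound holds. Part (c) involves no unspecified constants: for $d=4096$ and $T=512$, every $\lambda\le1.6\times10^6$ collapses.

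**The mechanism.** Informally, suppose that the prefixes which dominate $\bar F_t$ have likelihood ratio $L=\pi_u/\pi_0$. Stationarity can then force a log-odds change of about $\Lambda L/\lambda$. A much rarer prefix can collect this change, so that its continuations dominate a later position with ratio $Le^{\Lambda L/\lambda}$. The quantity $\lambda/L$ falls by about $\Lambda$ per position, and $L$ reaches order $\lambda$ after about $\lambda/\Lambda$ positions.

At that point, the stationarity equation for the logit shift $s$ of a rare rewarded token is approximately $\lambda s=Le^s$. It has no solution when $L>\lambda/e$, so the shift grows until the token saturates. The steering vector is shared by all prefixes, and it also overturns an almost deterministic token on typical prefixes, where the Fisher penalty is negligible.

**Remark 2 (The cost of a safe weight).** Take two equally likely tokens $0,1$ and $R=y_1$. Stationarity limits the logit shift to $1/\lambda$ and the reward gain to $1/(4\lambda)$. A weight above the threshold therefore gains only $O(1/T)$ on this easy instance. Changing the cost matrices does not help if first-order accuracy is to be kept: by [1, Theorem 2], $\bar F_t$ is the only fixed choice with that property.

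## 4 Bounded Logits and On-Policy Surrogates

### 4.1 Bounded logits

The instances in Theorem 1 use very rare prefixes. Bounding the logits lowers the threshold, but it still grows polynomially with $T$. The *binary head* has tokens $0,1$ and $\pi_u(1\mid z)=\sigma(h(z)+u_t)$, where $\sigma$ is the logistic function.

**Theorem 2 (Bounded logits).** *Consider the binary head and instances with $|h(z)|\le H$ for all $z$.*

*(a) If $H\ge1$ and $\lambda\ge9\sqrt{TH}$, every instance has a stationary point with $\mathrm{KL}(u)\le81/(8\lambda^2)$. Exact gradient ascent from zero with step size $\eta\le4/\lambda$ has $\mathrm{KL}\le1/(8H)$ at every iterate.*

*(b) Fix $\varepsilon\in(0,\frac12)$ and let $T$ be sufficiently large. Suppose that*
$$48\log T\le H\le T,\qquad 1\le\lambda\le\frac{\varepsilon\sqrt{TH}}{500\log T}.$$
*There is an instance such that, for any costs $\Sigma_t\in[\bar F_t/2,\,2\bar F_t]$,*
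$$\max_t|\partial_t\rho(u)-\lambda\Sigma_tu_t|\le e^{-2H}\quad\Longrightarrow\quad\mathrm{TV}(u)>1-\varepsilon .$$

Part (b) tolerates errors in both the Fisher estimate and the stationarity condition. It therefore applies to Algorithm 1 of [1], which uses $K$ rollouts per iteration, leave-one-out REINFORCE gradients, and a Fisher estimate from the first batch.

**Corollary 1 (Sampled MISVO).** *Fix $\varepsilon\in(0,\frac12)$, let $T$ be sufficiently large, and let $1\le\lambda\le\frac{\varepsilon}{75}\sqrt{T/\log T}$. There is a binary instance with logits bounded by $48\log T$, and there are $K$, $1/\eta$ and an iteration count, all polynomial in $T$, such that a uniformly chosen iterate of MISVO has $\mathrm{TV}>1-\varepsilon$ with probability at least $1-\varepsilon$.*

Both results are proved in Appendix B.5.

### 4.2 On-policy surrogates

When the cost matrices $\Sigma_t(u)$ are recomputed at each iterate, the mean update vanishes exactly when $\nabla_t\rho(u)=\lambda\Sigma_t(u)u_t$ for all $t$. We call such a point an *equilibrium*.

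**Theorem 3 (Horizon-free bounds).** *Fix any head, horizon and instance.*

*(a) For $\Sigma_t(u)=\tilde F_t^u$ and any $\lambda>0$, equilibria exist, and all of them satisfy $\mathrm{KL}(u)\le e^{4\Lambda/\lambda}/(8\lambda^2)$.*

*(b) For $\Sigma_t(u)=\bar F_t^u$ and $\lambda\ge e\Lambda$, some equilibrium satisfies $\mathrm{KL}(u)\le e^2/(8\lambda^2)$.*

The proof is in Appendix B.3. Both variants omit the suffix term of the KL gradient identified in [1], and the second also freezes the token distribution. The factor $T$ in Theorem 1 is thus due to the remaining approximation, which is the frozen *prefix* distribution.

## 5 Conclusion

In the worst case over backbones and bounded rewards, the local accuracy of the frozen Fisher penalty yields a stationary point near the reference only when the weight is at least $(\Lambda-o(1))T$, and $(\Lambda+o(1))T$ suffices. Averaging the Fisher matrix over steered prefixes removes this dependence on the horizon.

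**Limitations.** Our backbones are constructed, and we make no claim that trained models realize them. Theorem 1(a) and Theorem 3 concern stationary points and equilibria, not convergence to them. Theorem 2 treats only the binary head and leaves a logarithmic gap. The polynomials in Corollary 1 have large degree, so the corollary does not describe the small budgets used in [1].

## Appendix A: Related Work

**Fisher approximations.** The closest work is [1], from which we take the objective and the three surrogates. Natural policy gradient and trust-region methods use a Fisher quadratic for one step and then recompute it [2, 3]. Bhattacharjee et al. [4] show that the initial gradient and Fisher information do not determine a useful step length. We study the stationary points obtained when one Fisher matrix per position is kept throughout.

**Penalties evaluated under the reference.** Forward KL regularizes rare actions weakly [5], and its optimum can concentrate on the best response when the weight is small relative to the reward gap [6]. Squared log-ratio penalties lead to Lambert-function stationarity equations with an unstable regime [7]. Our equation $\lambda s=Le^s$ is of this kind, and we claim no novelty for the one-step effect. These analyses treat a response as a single action and do not give a threshold that grows with the horizon. Kwa et al. [8] show that KL itself can fail under heavy-tailed reward error, whereas our rewards are bounded.

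**Prefix distribution shift.** Compounding error is classical in imitation learning [9] and underlies recent token-level trust regions [10]. Those results bound the effect of given per-step deviations. Here the stationarity equations determine the deviations, and earlier ones enlarge later ones.

**Weighted least squares.** The constant $\Lambda$ is a relative of the condition numbers of Stewart [11] and Todd [12]. Its finiteness follows from the convex-hull formula in [13].

## Appendix B: Theoretical Results

### B.1 Preliminary lemmas

Let $P=\operatorname{conv}\{w_i\}$ and $\operatorname{osc}(r)=\max_ir_i-\min_ir_i$. We use the pair formulas
$$F(p)=\sum_{i<j}p(i)p(j)(w_i-w_j)(w_i-w_j)^\top,\qquad g(p,r)=\sum_{i<j}p(i)p(j)(r_i-r_j)(w_i-w_j).\tag{1}$$
Since $g(p,\cdot)$ is linear and vanishes on constants, the weights and distributions of any design satisfy, for arbitrary real vectors $r_k$,
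$$\Big\|F_\alpha^{-1}\sum_k\alpha_kg(p_k,r_k)\Big\|_W\le\Lambda\max_k\operatorname{osc}(r_k).\tag{2}$$
Let $\zeta_t=w_{y_t}-\mathbb E_{\pi_u}[w_{y_t}\mid y_{<t}]$ be the score at position $t$, and let $Q_z(i)\in[0,1]$ be the expected reward under $\pi_u$ after prefix $zi$. Then
$$\nabla_t\rho(u)=\mathbb E_{\pi_u}[R\,\zeta_t]=\sum_{z\in[V]^{t-1}}\pi_u(z)\,g(p_z^{u_t},Q_z).\tag{3}$$

**Lemma 1 (Tilting).** *Let $q=p^v$ and $s=\|v\|_W$.*

*(i) $e^{-s}p\le q\le e^sp$ and $e^{-s}F(p)\preceq F(q)\preceq e^sF(p)$.*

*(ii) For $r\in[0,1]^V$, there is $r'$ with $\operatorname{osc}(r')\le e^s$ and $g(q,r)=g(p,r')$.*

*(iii) $\mathrm{KL}(q\|p)\le\frac12e^s\,v^\top F(p)v$.*

*Proof.* We have $q(i)=\ell_ip(i)$, where $\ell_i=e^{\langle w_i,v\rangle}/\mathbb E_pe^{\langle w,v\rangle}\in[e^{-s},e^s]$. Together with $\operatorname{Var}f=\min_c\mathbb E(f-c)^2$, this gives (i).

For (ii), take $r_i'=\ell_i(r_i-\mathbb E_qr)$. It has mean zero under $p$, so $g(p,r')=\mathbb E_p[wr']=g(q,r)$. Its entries lie between $-e^s\mathbb E_qr$ and $e^s(1-\mathbb E_qr)$.

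For (iii), apply (i) inside the identity $\mathrm{KL}(q\|p)=\int_0^1x\,v^\top F(p^{xv})v\,dx$, which follows by differentiating $x\mapsto\mathrm{KL}(p^{xv}\|p)$, as in [1]. ∎

**Lemma 2 (KL at an equilibrium).** *Suppose that $\nabla_t\rho(u)=\lambda\Sigma_tu_t$ and $e^{\|u_t\|_W}\bar F_t^u\preceq\kappa\Sigma_t$ for all $t$. Then $\mathrm{KL}(u)\le\kappa^2/(8\lambda^2)$.*

*Proof.* Put $A=\sum_tu_t^\top\Sigma_tu_t$. The scores are martingale differences, so $X=\sum_t\langle u_t,\zeta_t\rangle$ has mean zero and variance $\sum_tu_t^\top\tilde F_t^uu_t\le\kappa A$, by Lemma 1(i). By (3) and Cauchy–Schwarz,
$$\lambda A=\operatorname{Cov}_{\pi_u}(R,X)\le\tfrac12\sqrt{\kappa A}.$$
Hence $A\le\kappa/(4\lambda^2)$. The chain rule and Lemma 1(iii) give $\mathrm{KL}(u)\le\kappa A/2$. ∎

**Lemma 3 (Growth).** *Let $\mu>0$, $0<\delta\le\frac13$ and $L_{-1}=L_0=1$. Suppose that, for $1\le j\le N$,*
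$$\log(L_j/L_{j-1})\ge x_j-x_j^2,\qquad x_j=\min\{\delta,\,L_{j-2}/\mu\}.$$
*Then $\log L_N\ge\delta(N-\mu)/2$.*

*Proof.* The recursion is monotone in $L_{j-1}$ and $L_{j-2}$, so we may assume equality. Then $L_j$ and $x_j$ are nondecreasing, and $\sum_jx_j\le2\log L_N$. Put $Y_j=\mu/L_j$.

If $x_j<\delta$, then $Y_{j-2}=1/x_j$ and $Y_{j-1}\ge Y_{j-2}(1-x_j)$. Therefore
$$Y_{j-1}-Y_j=Y_{j-1}\big(1-e^{-(x_j-x_j^2)}\big)\ge(1-x_j)\big(1-\tfrac32x_j\big)\ge1-x_j/\delta .$$
If $x_j=\delta$, the bound $Y_{j-1}-Y_j\ge1-x_j/\delta$ holds because its right side is zero. Summing gives $\mu\ge N-(2/\delta)\log L_N$. ∎

### B.2 Proof of Proposition 1

**Upper bounds.** By (1), $G(0)$ is a weighted least-squares solution of the equations $\langle w_i-w_j,v\rangle=r_k(i)-r_k(j)$. Such a solution is a convex combination of the solutions of the nonsingular $d\times d$ subsystems; this follows from Cramer's rule and the Cauchy–Binet formula [13]. Only finitely many coefficient matrices occur, and the right sides lie in $[-1,1]^d$. Hence $\Lambda<\infty$.

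If $V=d+1$, the pairs in a nonsingular subsystem form a spanning tree on the tokens. Any two tokens are joined by at most $d$ tree edges, so $\Lambda\le d$.

**The edge design.** The polytope $P$ has a path of $d$ edges with affinely independent vertices $w_{i_0},\dots,w_{i_d}$. Indeed, by induction take such a path of $d-1$ edges in a facet, and extend it along an edge that leaves the facet. Put $e_k=w_{i_k}-w_{i_{k-1}}$.

Let $p_k=\lim_{M\to\infty}p[Mc_k]$, where $c_k$ exposes the $k$th edge. Its support consists of the tokens on that edge. Define $r_k(i)\in[0,1]$ on this support by $w_i=w_{i_{k-1}}+r_k(i)e_k$, and set $r_k=0$ elsewhere. Then
$$F(p_k)=\operatorname{Var}_{p_k}(r_k)\,e_ke_k^\top,\qquad g(p_k^v,r_k)=\operatorname{Var}_{p_k^v}(r_k)\,e_k .$$
The $e_k$ form a basis. For any positive weights, we therefore have
$$\langle e_k,G(v)\rangle=\frac{\operatorname{Var}_{p_k^v}(r_k)}{\operatorname{Var}_{p_k}(r_k)}\ge e^{-|\langle e_k,v\rangle|}.\tag{4}$$
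The inequality holds because $p_k^v\ge e^{-|\langle e_k,v\rangle|}p_k$. At $v=0$, summing over $k$ gives $\langle w_{i_d}-w_{i_0},G(0)\rangle=d$. Hence $\Lambda\ge d$. ∎

### B.3 Proofs of Theorem 1(a) and Theorem 3

**Theorem 1(a).** Define
$$a_0=\lambda/\Lambda-T-\log T-1\ge1,\qquad a_{k+1}=a_ke^{1/a_k}.$$
Then $a_k\ge k+1$ and $a_{k+1}\le a_k+1+\frac1{k+1}$, so $a_T\le\lambda/\Lambda$. Put $x_t=1/a_{T-t}$. The recursion gives $e^{x_1+\dots+x_t}=a_Tx_t$.

Consider the compact convex set $\mathcal B=\{u:\|u_t\|_W\le x_t\text{ for all }t\}$ and the continuous map
$$\Phi_t(u)=(\lambda\bar F_t)^{-1}\nabla_t\rho(u).$$
For $u\in\mathcal B$, a prefix of length $t-1$ has likelihood ratio at most $e^{x_1+\dots+x_{t-1}}$. By (3) and Lemma 1(ii),
$$\nabla_t\rho(u)=\sum_z\pi_0(z)\,g(p_z,r_z)\quad\text{with}\quad\operatorname{osc}(r_z)\le a_Tx_t .$$
Now (2) gives $\|\Phi_t(u)\|_W\le\Lambda a_Tx_t/\lambda\le x_t$. By Brouwer's theorem, $\Phi$ has a fixed point in $\mathcal B$, and this point is stationary for $J$. Lemma 2 applies with $\kappa=e^{x_1+\dots+x_T}=a_T/a_0$ and yields $\mathrm{KL}(u)\le1/(8\Lambda^2a_0^2)$. ∎

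**Theorem 3.** For (a), equations (2) and (3) give $\|(\lambda\tilde F_t^u)^{-1}\nabla_t\rho(u)\|_W\le\Lambda/\lambda$ for every $u$. So an equilibrium exists by Brouwer's theorem, and every equilibrium has $\|u_t\|_W\le\Lambda/\lambda$. By Lemma 1(i), Lemma 2 applies with $\kappa=e^{2\Lambda/\lambda}$.

For (b), if all $\|u_t\|_W\le1$, then Lemma 1(ii) and (2) give $\|(\lambda\bar F_t^u)^{-1}\nabla_t\rho(u)\|_W\le e\Lambda/\lambda\le1$. Brouwer's theorem gives an equilibrium in this set. Apply Lemma 2 with $\kappa=e$. ∎

### B.4 Proof of Theorem 1(b) and (c)

Lemma 4 shows that one set of prefixes with likelihood ratio at least $4\lambda$ is enough for collapse. Lemma 5 produces such a set from a recursion, which we then solve for two designs.

**Lemma 4 (The last position).** *There is $\varepsilon_0>0$, depending only on the head and $\lambda$, with the following property. Fix the hidden states at positions $1,\dots,T-1$ and a nonempty set $Z\subseteq[V]^{T-1}$. Fix the rewards of responses with $y_{<T}\notin Z$, and assume that they do not depend on $y_T$. For every $\varepsilon>0$, the remaining hidden states and rewards can be chosen so that every stationary point with*
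$$4\lambda\,\pi_0(Z)\le\pi_u(Z)\le\varepsilon_0$$
*satisfies $\mathrm{TV}(u)\ge1-\varepsilon$ and $u_T^\top\bar F_Tu_T\le\varepsilon$.*

*Proof.* Take a facet of $P$ with inward normal $a$. Scale $a$ so that the smallest positive value of $\phi_i=\langle w_i,a\rangle-\min_k\langle w_k,a\rangle$ is $1$. Put $\Gamma=\max_i\phi_i$ and $r_i=\mathbf 1\{\phi_i>0\}$.

Give each prefix in $Z$ the hidden state $-Sa$ and the reward $r_{y_T}$. Give every other prefix of length $T-1$ the hidden state $-(1+\frac1{4\Gamma})Sa$. We let $S\to\infty$. All estimates below are uniform over the stationary points in question. Write
$$\tau=\pi_0(Z),\quad p=p[-Sa],\quad q=p^{u_T},\quad \nu=p(\phi=1)=\Theta(e^{-S}),\quad \omega=q(\phi>0),$$
and decompose $u_T=sa+\xi$ with $\xi\perp a$. Stationarity at position $T$ reads
$$\lambda\bar F_Tu_T=\pi_u(Z)\,g(q,r).\tag{5}$$

**Step 1: The component along the facet is small.** The function $\langle w_i,u_T\rangle$ equals $\log q(i)-\log p(i)$ plus a constant. We have $|\operatorname{Cov}_q(\log q,r)|\le\log V$ and $\max_i|\log p(i)|=O(S)$. Pairing (5) with $u_T$ thus gives $u_T^\top\bar F_Tu_T=O(S)$.

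By (1), this implies $\tau\,p(i)p(j)\langle w_i-w_j,u_T\rangle^2=O(S)$ for every pair of tokens. Pairs on the facet give $\xi=O(\sqrt S)$. A pair with $\phi_i=1$ and $\phi_j=0$ then gives
$$|s|=O(\sqrt S\,e^{S/2}).\tag{6}$$
Since $\bar F_Ta=O(e^{-S})$, equation (5) becomes $\lambda\bar F_T\xi=\pi_u(Z)g(q,r)+o(1)$.

The matrix $\bar F_T$ converges to the covariance of the distribution proportional to $e^{b_i}$ on the facet. This limit depends only on the head and is positive definite on $a^\perp$. Pairing with $\xi$ gives $\|\xi\|_W\le C\pi_u(Z)/\lambda+o(1)$, with $C$ depending only on the head. Choose $\varepsilon_0$ so that $\|\xi\|_W\le\frac14$ for large $S$.

**Step 2: The rewarded tokens take most of the mass on $Z$.** Under $p$, the values $\phi>1$ have probability $o(\nu)$. At prefixes outside $Z$, all values $\phi>0$ have reference probability $o(\nu)$. Hence
$$a^\top\bar F_Ta=(1+o(1))\tau\nu,\qquad |a^\top\bar F_T\xi|\le(1+o(1))\tau\nu\,\|\xi\|_W .$$
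Also $\langle a,g(q,r)\rangle=(1-\omega)\,\mathbb E_q\phi\ge\omega(1-\omega)$. Pairing (5) with $a$ and using $\pi_u(Z)\ge4\lambda\tau$ gives
$$4\omega(1-\omega)\le(1+o(1))\,\nu\,(s+\tfrac12).\tag{7}$$
If $\omega\le\frac12$, then
$$4\omega(1-\omega)\ge\frac{\omega}{1-\omega}\ge\frac{q(\phi=1)}{q(\phi=0)}\ge\nu\,e^{s-1/4}.$$
This contradicts (7) for large $S$, since $s+\frac12\le e^{s-1/2}$. So $\omega>\frac12$.

**Step 3: The shift overturns all other prefixes.** By (6) and (7), $1-\omega=O(\sqrt Se^{-S/2})$. On the other hand, $q=p[(s-S)a+\xi]$ with $\xi$ bounded, so $1-\omega=\Omega(e^{-\Gamma\max\{s-S,0\}})$. For large $S$, it follows that
$$s\ge\Big(1+\frac1{3\Gamma}\Big)S .$$
At every prefix, the coefficient of $a$ in the steered hidden state therefore tends to $+\infty$. The event $\{\phi_{y_T}>0\}$ has steered probability tending to one and reference probability tending to zero. Hence $\mathrm{TV}(u)\to1$.

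Finally, (5) gives
$$\lambda\,u_T^\top\bar F_Tu_T\le\|u_T\|_W(1-\omega)=O\big(s\,e^{-(s-S)}\big).$$
This tends to zero because $s-S\ge s/(3\Gamma+1)$. ∎

Say that a design has *depth $n$* if it is indexed by labels $\ell\in[V]^n$ and has weights $\alpha_\ell=\prod_ip[0](\ell_i)$. Let "$-$" be a token whose row is a vertex of $P$, and let "$+$" be a token with a different row. Put $\Delta=w_+-w_-$.

**Lemma 5 (Amplification).** *Fix a design of depth $n$ and numbers $\theta_1,\dots,\theta_N\in[0,1]$. Suppose that every solution $(v_1,\dots,v_N)$ of*
$$\lambda v_j=\theta_jL_{j-2}\,G(v_j),\qquad L_j=L_{j-1}e^{\langle\Delta,v_j\rangle},\qquad L_{-1}=L_0=1,\tag{8}$$
*has $L_N\ge5\lambda$. Then $(\lambda,T)$ collapses for $T=N+n+4$.*

*Proof.* **Step 1: Construction.** Let $c$ expose the vertex $w_-$, and let $M$ be a large parameter. At positions $1,\dots,n+3$, every hidden state is $0$, except that the one-token prefix $(+)$ has state $Mc$.

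For $1\le j\le N$, call position $n+3+j$ *round $j$*. Its hidden states are as follows, where $\ell$ ranges over labels.

| Prefix | Name | Hidden state |
|---|---|---|
| $(+,+)\,\ell\,(+)^j$ | carrier | $Mc$ |
| $(+,+)\,\ell\,(+)^{j-1}(-)$ | probe | $h_{\ell,M}$, chosen so that $p[h_{\ell,M}]\to p_\ell$ |
| any other | idle | $M^2c$ |

A response that passes through the round-$j$ probe with label $\ell$ and next emits token $i$ has reward $\theta_jr_\ell(i)$. No probe extends another, so this is well defined. Let
$$Z=\{(+,+)\,\ell\,(+)^{N+1}:\ell\in[V]^n\}.$$
Responses that pass through neither a probe nor $Z$ have reward zero. We leave open the hidden states at position $T$ and the rewards on $Z$, and call a choice of them a *completion*.

Take any sequence $M\to\infty$, with an arbitrary completion and an arbitrary stationary point $u$ for each $M$. We pass to subsequences as needed.

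**Step 2: The initial positions are not steered.** For $t\le n+3$, we have $\bar F_t\succeq(1-p[0](+))F(p[0])$. Since $R\ge0$, equation (3) gives $\|\nabla_t\rho\|_2\le\operatorname{diam}(P)\,\rho(u)$. Thus $u_t=O(\rho(u))$, and in particular $u_2$ is bounded.

All reward lies on responses that begin with $(+,+)$. Hence
$$\rho(u)\le\pi_u(+,+)\le p[Mc+u_2](+)\to0 .$$
It follows that $u_t\to0$ for all $t\le n+3$.

**Step 3: The rounds follow (8).** Let $t=n+3+j$. Suppose inductively that the vectors of the earlier rounds converge to $v_1,\dots,v_{j-1}$ satisfying (8).

At a carrier in an earlier round $i$, the reference distribution concentrates on tokens with row $w_-$. The likelihood ratio of the token $+$ therefore tends to $e^{\langle\Delta,v_i\rangle}$, and that of the token $-$ tends to $1$. Together with Step 2, this shows that the round-$j$ probes have likelihood ratio tending to $L_{j-2}$, and the round-$j$ carriers have likelihood ratio tending to $L_{j-1}$.

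Let $m$ be the total reference probability of the round-$j$ probes. The probe with label $\ell$ has probability $m\alpha_\ell$, and $e^{-O(M)}\le m\le\pi_0(+,+)\to0$. The carriers have total reference probability $O(m)$ and Fisher matrix $o(1)$. Idle prefixes have Fisher matrix $e^{-\Omega(M^2)}$. Consequently
$$\bar F_t/m\to F_\alpha\succ0 .$$

At an idle prefix the reward is already determined, so it contributes nothing to (3). Thus $\nabla_t\rho/m$ is bounded, and stationarity shows that $u_t$ is bounded. Pass to a subsequence on which $u_t\to v_j$.

The carriers contribute $o(m)$ to (3), because $p[Mc+u_t]$ also concentrates on the row $w_-$. Dividing the stationarity equation by $m$ and taking limits gives
$$\lambda F_\alpha v_j=\theta_jL_{j-2}\sum_\ell\alpha_\ell\,g(p_\ell^{v_j},r_\ell).$$
This is (8). We also obtain $u_t^\top\bar F_tu_t=O(m)\to0$.

**Step 4: Conclusion.** Along a subsequence, $\pi_u(Z)/\pi_0(Z)\to L_N\ge5\lambda$. The original sequence was arbitrary. Hence, given $\varepsilon\le\varepsilon_0$, there is an $M$ such that every stationary point of every completion satisfies
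$$4\lambda\pi_0(Z)\le\pi_u(Z)\le\varepsilon,\qquad\rho(u)\le\varepsilon,\qquad\sum_{t<T}u_t^\top\bar F_tu_t\le\varepsilon .$$
Fix this $M$ and choose the completion given by Lemma 4. ∎

**Proof of Theorem 1(c).** Use the edge design of Appendix B.2. Since $V>d$, it can be given depth $1$ by assigning an edge to each label, with every edge used. Take $w_-=w_{i_0}$, $w_+=w_{i_d}$, all $\theta_j=1$, and $N=T-5$.

For any solution of (8), put $s_k=\langle e_k,v_j\rangle$. By (4), $s_k>0$ and $s_ke^{s_k}\ge L_{j-2}/\lambda$. So $s=\langle\Delta,v_j\rangle=\sum_ks_k$ satisfies
$$se^s\ge dL_{j-2}/\lambda\ge x_j:=\min\{\tfrac13,\ dL_{j-2}/\lambda\}.$$
Either $s>x_j$, or $s\ge x_je^{-x_j}\ge x_j-x_j^2$. Lemma 3 with $\mu=\lambda/d$ gives
$$\log L_N\ge\frac{T-5-\lambda/d}6\ge\log(5\lambda).$$
Lemma 5 completes the proof. ∎

**Proof of Theorem 1(b).** Choose a design and a number $\gamma'$ with $\gamma<\gamma'<\|G(0)\|_W$. Normalize the weights to sum to one.

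The largest atom of $p[0]^{\otimes n}$ tends to zero as $n\to\infty$. We can therefore partition $[V]^n$ into classes whose masses approximate the weights arbitrarily well. Since $G(0)$ is continuous in the weights, we may assume that the design has some depth $n$, independent of $T$.

Choose tokens $\pm$ with $\langle\Delta,G(0)\rangle=\|G(0)\|_W$. The row $w_-$ minimizes a linear function on $P$, so it can be taken to be a vertex.

The map $G$ and its derivative are bounded on $\mathbb R^d$, because they are formed from cumulants of bounded variables. For small $x\ge0$, the equation $v=(x/\gamma')G(v)$ is thus a contraction, with unique solution
$$v(x)=(x/\gamma')\big(G(0)+O(x)\big).$$
Fix $\delta\in(0,\frac13]$ such that uniqueness holds and $\langle\Delta,v(x)\rangle\ge x$ for all $x\in[0,\delta]$.

Let $\lambda=\gamma T$, $\mu=\lambda/\gamma'$ and $N=T-n-4$. Recursively set
$$\theta_j=\min\{1,\ \delta\mu/L_{j-2}\},\qquad x_j=\min\{\delta,\ L_{j-2}/\mu\},\qquad v_j=v(x_j).$$
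Then $\theta_jL_{j-2}/\lambda=x_j/\gamma'$, so by induction this sequence is the only solution of (8) for these $\theta_j$. Lemma 3 gives
$$\log L_N\ge\frac\delta2\Big(\big(1-\gamma/\gamma'\big)T-n-4\Big).$$
For large $T$ this exceeds $\log(5\gamma T)$, and Lemma 5 applies. ∎

The limit $\lambda_c(T)/T\to\Lambda$ follows from (a) and (b). The estimate for $V=d+1$ follows from (a), (c) and Proposition 1.

### B.5 Proofs of Theorem 2 and Corollary 1

For the binary head, $F(p[h])=\sigma'(h)$, and
$$\tfrac14e^{-|h|}\le\sigma'(h)\le\min\{\tfrac14,e^{-|h|}\}.$$
In particular, $e^{-H}/4\le\bar F_t\le1/4$.

**Proof of Theorem 2(a).** Let $x=(TH)^{-1/2}$, and suppose that $|u_t|\le x$ for all $t$. Fix $t$. For prefixes of length $t-1$, let $L=\pi_u/\pi_0$ and $f=\sigma'(h)/\bar F_t$. Then $f$ is a density with respect to $\pi_0$, and $f\le e^H$.

Given the past, each token log-ratio has nonpositive mean under $\pi_0$ and lies in an interval of length at most $x$. Hoeffding's lemma gives $\mathbb E_{\pi_0}L^H\le e^{H^2Tx^2/8}=e^{H/8}$. By Jensen's inequality,
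$$\bar F_t^u/\bar F_t=\mathbb E_{\pi_0}[fL]\le\big(\mathbb E_{\pi_0}[fL^H]\big)^{1/H}\le e^{9/8}.$$
Hence $e^{|u_t|}\bar F_t^u\le9\bar F_t$. By (3), $|\partial_t\rho|\le\tilde F_t^u\le9\bar F_t$, and so $|\Phi_t(u)|\le9/\lambda\le x$.

Brouwer's theorem and Lemma 2 with $\kappa=9$ give the stationary point. A gradient step replaces $u_t$ by $(1-\eta\lambda\bar F_t)u_t+\eta\lambda\bar F_t\Phi_t(u)$. This is a convex combination when $\eta\le4/\lambda$, so all iterates satisfy $|u_t|\le x$. The integral identity in Lemma 1 bounds each token KL by $u_t^2/8$, and therefore $\mathrm{KL}\le1/(8H)$. ∎

**Proof of Theorem 2(b).** **Step 1: Construction.** Let $n=T-2$ and $\beta=T^{-2}$. Call positions $2,\dots,T-1$ the *window*. Choose $m\in[\sqrt{nH}/5,\sqrt{nH}/4]$ such that $n/2+m$ is an integer. The first token is $1$ with probability $\beta$.

- If $y_1=0$, each window token is $1$ with probability $\beta$. The reward is $1$ if some window token is $1$, and $0$ otherwise.
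- If $y_1=1$, the window tokens are fair coins. Let $Z$ be the set of these prefixes with at least $n/2+m$ ones in the window. The reward is $y_T$ on $Z$, and $0$ otherwise.

The last logit is $-2H/3$ on $Z$ and $-H$ elsewhere. All logits lie in $[-H,H]$.

The method-of-types bound gives $\Pr(\operatorname{Bin}(n,\frac12)=n/2+m)\ge e^{-4m^2/n}/(n+1)$. Since $H\ge48\log T$,
$$\tau:=\pi_0(Z)\ge T^{-3}e^{-H/4}\ge4e^{-H/3}.$$
It follows that $\bar F_T\le2\tau\sigma'(2H/3)$. In the window, $\bar F_t\le2\beta$.

Suppose that $u$ is approximately stationary as in the statement, and that $\mathrm{TV}(u)\le1-\varepsilon$. The all-zero response has reference probability at least $1-1/T$, so
$$\pi_u(0^T)\ge\varepsilon/2.\tag{9}$$
Since $\Sigma_t\ge e^{-H}/8$, we also have, for all $t$,
$$\lambda u_t\ge\partial_t\rho/\Sigma_t-8e^{-H}.\tag{10}$$

**Step 2: The common branch pushes every window position.** For $t\ge2$, the reward contribution of each branch is nondecreasing in $u_t$. So (10) gives $u_t\ge-1$.

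At a window position, the branch $y_1=0$ contributes $\pi_u(0^{T-1})\,\sigma(\sigma^{-1}(\beta)+u_t)$ to $\partial_t\rho$. By (9), this is at least $\varepsilon\beta/(2e)$. With $\Sigma_t\le4\beta$, inequality (10) gives, for large $T$,
$$u_t\ge\frac{\varepsilon}{24\lambda}\ge x:=\frac{4\log T}m .$$
If $u_1<0$, then $|\partial_1\rho|\le\sigma'(\sigma^{-1}(\beta)+u_1)\le\bar F_1$. Hence $u_1\ge-3$ in all cases.

**Step 3: The rare branch accumulates the pushes.** If every window shift equals $x$, a window with at least $n/2+m$ ones has likelihood ratio at least
$$e^{xm}/\cosh^n(x/2)\ge e^{xm-nx^2/8}\ge T^2 .$$
Here we used $nx^2/8\le50\log^2T/H\le2\log T$. Larger shifts only increase the probability of $Z$. Therefore
$$\pi_u(Z)\ge e^{-3}T^2\tau\ge T\lambda\tau .$$

**Step 4: The last position cannot be stationary.** We have $\partial_T\rho=\pi_u(Z)\,\sigma'(u_T-2H/3)$ and $\Sigma_T\le4\tau\sigma'(2H/3)$. By (10),
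$$u_T+1\ge\frac T4\,\frac{\sigma'(u_T-2H/3)}{\sigma'(2H/3)}\ge\frac T{16}\min\{e^{u_T},\,e^{4H/3-u_T}\}.\tag{11}$$
On the other hand, (9) gives $\varepsilon/2\le1-\sigma(u_T-H)$, so $u_T\le H+\log(2/\varepsilon)$. For large $T$, it follows that
$$e^{4H/3-u_T}\ge\tfrac\varepsilon2e^{H/3}\ge u_T+1 .$$
Also $e^{u_T}\ge u_T+1$. The left side of (11) is positive, so (11) is impossible when $T>16$. ∎

**Proof of Corollary 1.** Use the instance above with $H=48\log T$. The estimate $\widehat F_t$ averages $K$ independent variables in $[0,\frac14]$ whose mean is at least $e^{-H}/4$. Take $K\ge8Te^H/\varepsilon$. By Chebyshev's inequality and a union bound, all $\widehat F_t$ lie in $[\bar F_t/2,2\bar F_t]$ with probability at least $1-\varepsilon/2$. Condition on a first batch for which this holds.

The later updates are unbiased stochastic gradient steps for
$$\widehat J(u)=\rho(u)-\frac\lambda2\sum_t\widehat F_tu_t^2 .$$
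Each coordinate of the reward-gradient estimate lies in $[-1,1]$, so the total variance is at most $T$. The second derivatives of $\rho$ are at most $2$ in absolute value, so $\widehat J$ is $3T$-smooth. For $\eta\le1/(3T)$, we have $\widehat J\ge-1$ after the first update, and $\widehat J\le1$ everywhere.

The usual smoothness inequality [14] gives
$$\mathbb E\big[\widehat J(u^+)\mid u\big]\ge\widehat J(u)+\tfrac\eta2\|\nabla\widehat J(u)\|_2^2-\tfrac32T^2\eta^2 .$$
Summing over $I$ iterates, a uniformly chosen one satisfies
$$\mathbb E\|\nabla\widehat J\|_2^2\le\frac4{\eta I}+3T^2\eta .$$
Since $e^H=T^{48}$, polynomial choices of $1/\eta$ and $I$ make this at most $\varepsilon e^{-4H}/2$. By Markov's inequality, $\|\nabla\widehat J\|_2\le e^{-2H}$ with conditional probability at least $1-\varepsilon/2$. Theorem 2(b) with $\Sigma_t=\widehat F_t$ completes the proof. ∎
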